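# Feedback equivalence to $\mathcal K$-monotone nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give necessary and sufficient conditions for making a nonlinear system monotone. The first result concerns smooth control-affine plants with a vector relative degree, operated around a compact family of equilibria whose static characteristic has a positive Jacobian. A stabilizing, order-preserving controller exists if and only if every linearization is stabilizable, is detectable, and has no real zero $s\ge0$ with a nonnegative output direction. The closed loop can then be embedded, on an invariant tube around the equilibria, into a system with an invariant polyhedral cone and a linear differential storage. The second result is global. It concerns contracting plants with constant input and output matrices, a tight polytopic description of the Jacobian, a uniform relative degree, and a nonnegative high-frequency gain. A linear input filter can enforce monotonicity if and only if, for each real $s\ge0$, some exponential input of rate $s$ has a uniformly positive variational response. Dynamic state feedback then achieves monotonicity with arbitrarily small gain. Neither result requires minimum phase, and neither bounds the controller order.

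## I. Introduction

A control system is monotone when ordered initial states and ordered inputs produce ordered trajectories [2]. If the order comes from a cone $\mathcal K$, this amounts to invariance of $\mathcal K$ under the variational dynamics [3]. Stability and dissipativity can then be certified by linear functions on $\mathcal K$, and the certificates of different components can be added. This makes monotonicity attractive for large networks.

Many plants are not monotone. Kawano and Forni [1] proposed to impose the property by feedback, one component at a time. They gave linear conditions for a known polyhedral cone and, building on [11], a local iteration that searches for the cone and the controller together. As they point out, the iteration is not complete. When it fails, one cannot tell whether the initial cone was poor, the controller was too small, or the task was impossible. For passivity, the corresponding question has a structural answer: under regularity assumptions, a plant is locally feedback equivalent to a passive system exactly when it has relative degree one and is weakly minimum phase [4].

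This paper gives a structural answer for monotonicity. A stable monotone system responds positively to the input variation $e^{st}$, for every real $s\ge0$. The plant must therefore be able to produce positive real exponentials at its output. We show that, in two nonlinear settings, this elementary requirement is also sufficient.

There are three contributions.

1. For smooth plants with a vector relative degree and a static characteristic with positive Jacobian, feedback equivalence to a monotone system over a compact operating range is decided by the linearizations at the equilibria (Theorem 4.4). The plant may be multivariable, unstable, non-minimum phase, and only partly measured. The conclusion holds on an invariant tube, for arbitrarily fast references within the range. The achievable supply rates are determined exactly.
2. For contracting plants with a tight polytopic relaxation, a uniform relative degree and a nonnegative high-frequency gain, we characterize when a linear filter produces global monotonicity with respect to a constant cone (Theorem 5.1). The cone can always be taken polyhedral, and the filter can be realized by feedback.
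3. Under the same relative degree and sign assumptions, the co-design problem of [1], posed with dynamic state feedback, is solvable for all supply rates once it is solvable for one (Corollary 5.4). For a class of cascade plants, the criterion is algebraic and linear controllers suffice (Corollary 5.5).

The closest earlier results are linear. For single-input single-output plants, Darbha [5] showed that real non-minimum-phase zeros are the only obstruction to a stabilizing compensator with a nonnegative closed-loop impulse response. Taghavian [6] determined the required order and the achievable decay rate. Theorem 4.4 reduces to Darbha's criterion in that case, and the contribution claimed here is the nonlinear theory. Related linear design problems are treated in [7], [8]. Nonovershooting controllers are known for strict-feedback and feedback-linearizable plants [9], [10]. Their goal is to fix the sign of a tracking error, whereas we order all pairs of trajectories and allow unstable zero dynamics.

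Several tools are borrowed. Lemma 3.2 is a version of the Poincaré–Pólya multiplier theorem [12]; see [13] for its use in realization theory. Generating a cone from finitely many transients and a terminal set is the method of positive realization [14]. The controller of Theorem 4.4 uses gain scheduling [15] and a separation of time scales, which was applied to the analysis of monotone systems in [16].

Section II illustrates the obstruction. Section III collects the linear ingredients. Section IV treats operating ranges, and Section V treats global design and networks. The appendix contains the proofs.

**Notation and mathematical preliminaries.** Inequalities between vectors or matrices are entrywise. We write $\mathbf 1$ for the vector of ones, $e_j$ for the canonical vectors, $C_i$ for the $i$th row of $C$, $\partial f$ for a Jacobian, and $L_f$ for a Lie derivative. The letter $b$ denotes constants that may change from line to line. A cone is *proper* if it is closed, convex, pointed and has interior points. It is *polyhedral* if it is finitely generated. A system with input $v$ and output $y$ is *$\mathcal K$-monotone* if $x'(0)-x(0)\in\mathcal K$ and $v\le v'$ imply $x'(t)-x(t)\in\mathcal K$ and $y(t)\le y'(t)$ for all $t\ge0$.

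## II. Motivating Example: Cart with a Pendulum

Attach a pendulum to a mass-spring system with a smooth spring force $k$:

$$
2\ddot y+\ddot\vartheta\cos\vartheta-\dot\vartheta^2\sin\vartheta=u-k(y),\qquad
\ddot\vartheta+\ddot y\cos\vartheta+\sin\vartheta=0. \tag{1}
$$

We want the position $y$ to follow a reference $v$ so that a larger reference signal never gives a smaller position.

At the equilibrium $y=\sigma$, $u=k(\sigma)$, the linearization is a minimal realization of

$$
\frac{s^2\pm1}{(2s^2+\partial k(\sigma))(s^2\pm1)-s^4}, \tag{2}
$$

with the plus sign for $\vartheta=0$ and the minus sign for $\vartheta=\pi$.

For the upright pendulum the task is impossible. A stable, nonzero, nonnegative impulse response has a positive Laplace transform at $s=1$, and stabilizing feedback cannot remove the zero there.

For the hanging pendulum this argument gives no obstruction. However, the plant cannot be stably inverted, and a design at one equilibrium says nothing about references that sweep a large interval. Theorem 4.4 shows that the task is feasible on every compact interval, for every smooth spring, using only measurements of $y$.

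## III. Linear Systems

### A. Positive Zeros

**Definition 3.1.** A real number $s\ge0$ is a *positive zero* of $(A,B,C)$ if there are vectors $\pi$ and $\ell$ such that

$$
\pi^\top(A-sI)+\ell^\top C=0,\qquad \pi^\top B=0,\qquad \ell\ge0,\quad \ell\neq0. \tag{3}
$$

A subspace misses the open positive orthant exactly when it is orthogonal to a nonzero nonnegative vector. Hence $s\ge0$ is not a positive zero if and only if there is a pair $(\xi,u)$ with

$$
s\xi=A\xi+Bu,\qquad C\xi>0. \tag{4}
$$

For a stabilizable single-input single-output system, the positive zeros are the invariant zeros in $[0,\infty)$. With several outputs, a real zero does not count if all its output directions have mixed signs.

### B. Positive Multipliers

Condition (4) involves one exponential at a time. The next lemma combines the exponentials into a single input. It is uniform over a family of impulse responses, as the nonlinear theory requires.

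**Lemma 3.2 (uniform multiplier).** *Let $\mathcal C$ be a set of sequences $c=(c_k)_{k\ge0}$ of row vectors with $|c_k|\le b\rho^k$, for fixed $b$ and $\rho\in(0,1)$. Put $\hat c(\zeta)=\sum_kc_k\zeta^k$, and call $u$ admissible at $\zeta$ if $\inf_{c\in\mathcal C}\hat c(\zeta)u>0$. Suppose that every $\zeta\in[0,1]$ has an admissible vector, and let $u_*$ be admissible at $1$. Then there is a sequence $(\phi_k)_{k\ge0}$, equal to $u_*$ for all large $k$, such that*

$$
\inf_{c\in\mathcal C,\ k\ge0}\ \sum_{j=0}^kc_j\phi_{k-j}>0. \tag{5}
$$

*Proof.* See Appendix A.

The sequence is locally geometric, with a growth rate that decreases slowly from infinity to zero. It visits every real rate $s\ge0$ and no complex one, which explains why only real zeros matter.

## IV. Monotone Nonlinear Systems by Feedback

### A. Monotonicity and Differential Dissipativity

Consider

$$
\dot x=f(x)+Bv,\qquad y=Cx. \tag{6}
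$$

Here $f$ is $C^1$ near a closed convex set $\mathcal X$, and $\mathcal X$ is forward invariant for inputs with values in a convex set $U$. A *supply rate* is a pair of vectors $(r,q)$ with $r>0$ and $q\ge0$.

**Definition 4.1.** A *certificate* for (6) with supply rate $(r,q)$ consists of a proper polyhedral cone $\mathcal K$, a row vector $V$ that is positive on $\mathcal K\setminus\{0\}$, and numbers $\mu>\lambda>0$ such that

$$
(I+\partial f(x)/\mu)\delta x\in\mathcal K,\qquad B\delta v\in\mathcal K,\qquad C\delta x\ge0, \tag{7a}
$$

$$
V(\partial f(x)\delta x+B\delta v)\le-\lambda V\delta x+r^\top\delta v-q^\top C\delta x \tag{7b}
$$

for all $x\in\mathcal X$, $\delta x\in\mathcal K$ and $\delta v\ge0$. It is *global* if states and inputs are unrestricted.

By convexity, (7a) remains true when $\mu$ is increased. If $\mathcal K=\{\delta x:K\delta x\ge0\}$, Farkas' lemma turns (7a) into the positive variational embedding of [1, Theorem 4.3]. Inequality (7b) is exponential differential dissipativity in the sense of [1, Definition 4.7]. We use that definition directly, rather than the sufficient test in [1, Theorem 4.8].

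**Lemma 4.2 (consequences of a certificate).** *A system with a certificate is $\mathcal K$-monotone and incrementally exponentially stable on $\mathcal X$. There is a norm in which $\|I+A/\mu\|\le1-\lambda/\mu$ for every matrix $A$ that satisfies (7) in place of $\partial f(x)$.*

*Proof.* See Appendix B.

### B. Feedback Equivalence over an Operating Range

Consider a $C^\infty$ plant with controlled output $y\in\mathbb R^p$ and measurement $y_m$:

$$
\dot x=f(x)+g(x)u,\qquad y=h(x),\qquad y_m=h_m(x). \tag{8}
$$

State feedback corresponds to $h_m(x)=x$, and output feedback to $h_m=h$.

Let $U\subset\mathbb R^l$ be a compact box with nonempty interior. Let $(\bar x(\sigma),\bar u(\sigma))$ be equilibria that depend smoothly on $\sigma$ in a neighborhood of $U$. Write $\bar y=h\circ\bar x$ for the static characteristic and $(A,B,C,C_m)(\sigma)$ for the linearization. We assume the following.

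**(H1)** $\partial\bar y(\sigma)>0$ for all $\sigma\in U$.

**(H2)** The plant has a vector relative degree $(d_1,\dots,d_p)$ near $\bar x(U)$. That is, $L_gL_f^kh_i=0$ there for $k<d_i-1$, and the rows $L_gL_f^{d_i-1}h_i$ are linearly independent.

A controller is a smooth system, defined on an open set, of the form

$$
\dot x_c=f_c(x_c,y_m,v),\qquad u=h_c(x_c,y_m,v). \tag{9}
$$

**Definition 4.3.** The controller (9) is *regulating* if each constant reference $v=\sigma\in U$ gives a closed-loop equilibrium $(\bar x(\sigma),\bar x_c(\sigma))$ with $u=\bar u(\sigma)$ and a Hurwitz Jacobian, where $\bar x_c$ is smooth.

A regulating controller *achieves* $(r,q)$ if there is a compact set $\mathcal N$ of closed-loop states such that:

- $\mathcal N$ contains these equilibria, and those with $\sigma\in\operatorname{int}U$ are interior points;
- $\mathcal N$ is forward invariant for every measurable reference with values in $U$;
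- a smooth embedding of $\mathcal N$ maps these trajectories to trajectories, with the same $v$ and $y$, of a system (6) that has a certificate for $(r,q)$.

The embedding pulls the order of $\mathcal K$ back to $\mathcal N$, and the closed loop preserves this partial order.

**Theorem 4.4 (feedback equivalence).** *Under (H1) and (H2), the following are equivalent.*

1. *There is a regulating controller such that, starting at the equilibrium of any $\sigma\in U$, references $v\le v'$ with values in $U$ and uniformly close to $\sigma$ give outputs $y\le y'$.*
2. *For every $\sigma\in U$, the pair $(A,B)$ is stabilizable, the pair $(C_m,A)$ is detectable, and $(A,B,C)$ has no positive zero.*
3. *Every supply rate satisfying*

$$
r^\top>q^\top\partial\bar y(\sigma)\qquad\text{for all }\sigma\in U \tag{10}
$$

*is achieved by some regulating controller.*

*Moreover, no regulating controller achieves a supply rate that violates (10).*

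*Proof.* See Appendix C.

Statement 1 concerns only small signals and outputs. Statement 3 provides an order on states, a polyhedral cone and a linear storage, and it allows references that jump across the whole range. Statement 2 shows that, given (H1) and (H2), the nonlinear terms of the plant create no further obstruction.

The controller has the form

$$
\begin{aligned}
\dot w_0&=\mu(\epsilon v-w_0),\qquad \dot w_k=\mu(w_{k-1}-w_k)\quad(1\le k<N),\\
\dot\sigma&=\mu(w_{N-1}-\epsilon\sigma),\\
\dot{\hat x}&=f(\hat x)+g(\hat x)u+R(\sigma)\big(y_m-h_m(\hat x)\big),\\
u&=\bar u(\sigma)+F(\sigma)\big(\hat x-\bar x(\sigma)\big)+\sum_{k<N}\phi_k(\sigma)(w_k-\epsilon\sigma).
\end{aligned} \tag{11}
$$

Without the last sum, this is a gain-scheduled observer-based controller driven by a slow set point. Slowing the set point makes violations of the order small, but need not remove them. The sum, whose coefficients come from Lemma 3.2, removes them exactly. The proof takes $N$ large and $\epsilon$ small, so the response may be slow and the tube $\mathcal N$ thin.

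For the cart (1), we have $\bar y(\sigma)=\sigma$ and relative degree two. Both claims of Section II now follow from (2).

## V. Global Co-Design of Cone and Controller

We now work on the whole state space, in the setting of [1]:

$$
\dot x=f(x)+Bu,\qquad y=Cx. \tag{12}
$$

Here $f$ is $C^1$ and $B\in\mathbb R^{n\times m}$ has full column rank. A *relaxation* is a finite set $\mathcal A$ with $\partial f(x)\in\operatorname{conv}\mathcal A$ for all $x$. It is *tight* if $\operatorname{conv}\mathcal A$ is the closed convex hull of the Jacobians. We use two properties of a relaxation.

**(A1)** There are a norm and numbers $\mu_0>\alpha>0$ with $\|I+A/\mu_0\|\le1-\alpha/\mu_0$ for all $A\in\mathcal A$.

**(A2)** For each output $i$ there is $d_i\ge1$ such that, for all $A_1,A_2,\ldots\in\mathcal A$, the row $C_iA_1\cdots A_kB$ vanishes if $k<d_i-1$, and is nonnegative and nonzero if $k=d_i-1$.

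Condition (A1) is contraction, and it is equivalent to exponential stability of $\mathcal A$ under arbitrary switching [17]. In (A2), the rows with $k=d_i-1$ are called *leading rows*. By convexity, both conditions extend to matrices in $\operatorname{conv}\mathcal A$.

We consider two kinds of compensator. A *filter* is a system

$$
\dot\omega=\Gamma\omega+Ev,\qquad u=J\omega+v,\qquad \Gamma\text{ Hurwitz}. \tag{13}
$$

A *feedback* is a system

$$
\dot x_c=f_c(x,x_c),\qquad u=h_c(x,x_c)+v, \tag{14}
$$

where $f_c$ and $h_c$ are $C^1$ with bounded Jacobians. As in [1], a feedback does not measure the input $v$, which may come from a network.

### A. Contracting Plants

Let $A(\cdot):(-\infty,0]\to\mathcal A$ be piecewise constant, with transition matrix $\Phi$. Under (A1), define for $s\ge0$

$$
G_A(s)=\int_{-\infty}^0C\,\Phi(0,\tau)B\,e^{s\tau}\,d\tau. \tag{15}
$$

This is Zadeh's transfer function of a time-varying system [18]. The global counterpart of (4) is the following condition.

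**(E)** For each real $s\ge0$ there is $u\in\mathbb R^m$ such that $G_A(s)u\ge\mathbf 1$ for every signal $A(\cdot)$.

**Theorem 5.1 (global monotonicity).** *Let (12) have a relaxation satisfying (A1) and (A2). Consider these statements.*

1. *For some filter, the cascade is $\mathcal K$-monotone for some proper cone, polyhedral or not.*
2. *Condition (E) holds.*
3. *For every supply rate, there is a filter for which the cascade has a global certificate.*

*Then $2\Rightarrow3\Rightarrow1$. If the relaxation is tight, the three statements are equivalent.*

*Furthermore, suppose that (E) holds, and fix a supply rate, a bound $\bar\psi\ge0$ and a matrix $L$ with $LB=I$. Then a single feedback (14) gives a global certificate to every plant*

$$
\dot x=f(x)+B(\psi(x)+u),\qquad y=Cx,\qquad \psi\in C^1,\quad|\partial\psi|\le\bar\psi.
$$

*This feedback is a linear function of $x$, $x_c$ and $Lf(x)$.*

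*Proof.* See Appendix D.

The proof does not search over cones. It first chooses filter coefficients that satisfy linear inequalities, and then generates the cone from the resulting trajectories.

**Remark 5.2.** Condition (E) has a convex sufficient test. For a given $s$, it is enough to find $(\xi,u)$ with

$$
\|C_i\|\max_{A\in\mathcal A}\|(A-sI)\xi+Bu\|<(\alpha+s)\,C_i\xi\qquad\text{for all }i.
$$

Indeed, $G_A(s)u=Cx(0)$ for the bounded solution of $\dot x=(A(t)-sI)x+Bu$. By (A1), $\|x(0)-\xi\|$ is at most the above maximum divided by $\alpha+s$. Rescaling $u$ gives (E).

**Remark 5.3.** Condition (E) cannot be checked at the equilibria alone. Take

$$
\dot x_1=u-x_1,\quad \dot x_2=\tanh x_1-x_2,\quad \dot x_3=x_2-x_3,\quad \dot x_4=x_1-x_4,\quad \dot x_5=\tanh x_4-x_5,
$$

with $y=x_1+2(x_3-x_5)$. The two slopes $\theta_1,\theta_2\in[0,1]$ give a tight relaxation satisfying (A1) and (A2). Constant slopes give the transfer function $(s+1)^{-1}+2(\theta_1-\theta_2)(s+1)^{-3}$. At equilibria $\theta_1=\theta_2$, so Theorem 4.4 applies on every compact range. Over the vertices, the value at $s=0$ takes both signs, so no filter makes the plant globally $\mathcal K$-monotone.

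### B. Plants That Need Stabilization

The closed loop of (12) and (14) again has the form (12). Theorem 5.1 can therefore be applied after a preliminary feedback, and this two-stage procedure loses nothing.

**Corollary 5.4 (separation).** *Let (12) have a relaxation satisfying (A2). The following are equivalent.*

1. *Some feedback gives a global certificate for some supply rate.*
2. *Some feedback gives a closed loop with a relaxation satisfying (A1), (A2) and (E).*
3. *For every supply rate, some feedback gives a global certificate.*

*Proof.* See Appendix E.

This removes the cone, the storage and the supply rate from the dynamic state feedback version of [1, Problem 6.6]. Statement 2 still involves a preliminary feedback. That too can be removed for the cascades

$$
\dot z=a(z,\xi),\qquad \dot\xi=A\xi+B(\psi(z,\xi)+u),\qquad y=C\xi. \tag{16}
$$

**Corollary 5.5 (algebraic criterion).** *In (16), let $a$ and $\psi$ be $C^1$ with bounded Jacobians, and let $\sup\|I+\partial_za/\mu\|<1$ for some norm and some $\mu>0$. Let $B$ have full column rank, and let no row of $C(sI-A)^{-1}B$ vanish identically. The following are equivalent.*

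1. *Some feedback gives a global certificate for some supply rate.*
2. *The pair $(A,B)$ is stabilizable, $(A,B,C)$ has no positive zero, and for each $i$ the first nonzero row among $C_iB,C_iAB,\dots$ is nonnegative.*
3. *For every supply rate, some linear feedback gives a global certificate.*

*Proof.* See Appendix E.

### C. Networks

Couple finitely many plants by $v_i=W_i(y_1,y_2,\dots)$, where $W_i$ is $C^1$ and $\partial W_i\ge0$. The interconnection condition of [1, Theorem 4.9] is

$$
q_j^\top\ge\sum_ir_i^\top\partial_{y_j}W_i\qquad\text{everywhere, for all }j. \tag{17}
$$

**Corollary 5.6 (modular design).**

1. *If every plant satisfies the hypotheses and equivalent conditions of Corollary 5.4 or 5.5, and the $\partial W_i$ are bounded, then local feedbacks make the network globally monotone and incrementally exponentially stable.*
2. *Suppose that every plant satisfies the hypotheses and equivalent conditions of Theorem 4.4, that $W_i$ takes values in $U_i$, and that some supply rates satisfy both (10) and (17). Then local controllers give the same conclusion on the product of the tubes $\mathcal N_i$.*

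*Proof.* See Appendix E.

### D. Example

Consider

$$
\dot x_1=x_2,\quad \dot x_2=x_3,\quad \dot x_3=u-k(x_1),\quad y=x_1-x_2+x_3,\qquad |\partial k|\le1.
$$

The zeros are $e^{\pm i\pi/3}$. The plant is non-minimum phase, but it satisfies Corollary 5.5. A short multiplier is given by

$$
(s^2-s+1)(\varsigma^4+3\varsigma^3+6\varsigma^2+9\varsigma+9)=\varsigma^6+27,\qquad \varsigma=s+1.
$$

Take controller states $w_4,\dots,w_7$, and define $w_3,w_2,w_1$ successively by

$$
\begin{aligned}
x_1&=w_3+3w_4+6w_5+9w_6+9w_7,\\
x_2&=w_2+2w_3+3w_4+3w_5-9w_7,\\
x_3&=w_1+w_2+w_3-3w_5-9w_6+9w_7.
\end{aligned}
$$

Use the linear feedback $\dot w_j=w_{j-1}-w_j$ for $j=4,\dots,7$, with

$$
u=x_1+(1-\gamma)w_1-w_3-3w_4-6w_5+18w_6-9w_7+v.
$$

Substitution gives

$$
\dot w_1=-\gamma w_1+x_1-k(x_1)+v,\qquad \dot w_j=w_{j-1}-w_j\quad(2\le j\le7),\qquad y=w_1+27w_7.
$$

Since $0\le1-\partial k\le2$, the closed loop is monotone for the orthant in the coordinates $w$. For small $\varepsilon>0$, take $V_1=1$, $V_7=18+27q+\varepsilon$, and

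$$
V_j-V_{j+1}-\varepsilon=0,\ 2,\ 6,\ 12,\ 18\qquad\text{for }j=2,\dots,6.
$$

This storage certifies the supply rate $(1,q)$ whenever $\gamma>56+28q$. Thus one gain adapts this node to any coupling with a bounded nonnegative Jacobian.

## VI. Conclusion

Under (H1) and (H2), positive zeros are the only obstruction, beyond stabilizability and detectability, to making a nonlinear plant monotone around a compact operating range. Under (A1), (A2) and tightness, condition (E) plays the same role for global monotonicity by filtering. In both cases the cone can be taken polyhedral and the storage linear.

The results do not bound the controller order or the number of facets, and they do not settle co-design by static feedback. For general unstable plants, the global criterion still refers to a preliminary stabilizing feedback. Removing it, as was done for (16), remains open.

## Appendix

### A. Proof of Lemma 3.2

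The functions $\hat c$ are Lipschitz on $[0,1]$, uniformly in $c$. A vector admissible at one point is therefore admissible nearby, with a uniform margin. Cover $[0,1]$ by finitely many such neighborhoods, so that only the one belonging to $u_*$ contains $1$. A smooth partition of unity gives a Lipschitz function $u(\zeta)$ and $\beta>0$ with

$$
u(1)=u_*,\qquad \hat c(\zeta)u(\zeta)\ge2\beta\qquad(c\in\mathcal C,\ 0\le\zeta\le1).
$$

For an integer $N\ge1$ and $k\in\mathbb Z$, put

$$
\zeta_k=\min\{1,\max\{k,0\}/N\},\qquad a_k=\prod_{j>k}\zeta_j,\qquad \phi_k=a_ku(\zeta_k).
$$

Then $a_k=0$ for $k<0$, $a_k\ge a_0>0$ for $k\ge0$, and $\phi_k=u_*$ for $k\ge N$. For $k\ge0$,

$$
\sum_{j=0}^kc_j\phi_{k-j}=a_k\sum_{j\ge0}\zeta_k\zeta_{k-1}\cdots\zeta_{k-j+1}\;c_ju(\zeta_{k-j}).
$$

The product of $j$ factors differs from $\zeta_k^j$ by at most $j^2/N$. Also, $|u(\zeta_{k-j})-u(\zeta_k)|\le bj/N$. Since $\sum_jj^2\rho^j<\infty$, the sum on the right differs from $\hat c(\zeta_k)u(\zeta_k)$ by at most $b/N$, uniformly in $c$ and $k$. For large $N$, the infimum in (5) is at least $a_0\beta$. ∎

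### B. Proof of Lemma 4.2

Since $\mathcal K$ is proper and $V$ is positive on $\mathcal K\setminus\{0\}$,

$$
\|\xi\|=\inf\{V(\xi'+\xi''):\ \xi=\xi'-\xi'',\ \ \xi',\xi''\in\mathcal K\}
$$

is a norm. If $A$ satisfies (7), then $I+A/\mu$ preserves $\mathcal K$ and $V(I+A/\mu)\le(1-\lambda/\mu)V$ on $\mathcal K$. This gives the norm bound.

Let $\Phi$ be the transition matrix of a locally bounded signal $A(t)$ of such matrices. Then $e^{\mu(t-\tau)}\Phi(t,\tau)$ is the Peano–Baker series of $A(t)+\mu I$. Each term preserves $\mathcal K$, and summing the norms gives $\|\Phi(t,\tau)\|\le e^{-\lambda(t-\tau)}$. In particular, $\delta x(0)\in\mathcal K$ and $\delta v\ge0$ imply $\delta x(t)\in\mathcal K$ and $\delta y(t)\ge0$.

Finally, join two initial states and two inputs by segments, and integrate the variational solutions along the segments. This gives monotonicity. With equal inputs it gives incremental exponential stability. ∎

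### C. Proof of Theorem 4.4

The implication $3\Rightarrow1$ follows from Lemma 4.2, since $(r,q)=(\mathbf 1,0)$ satisfies (10).

**Proof of $1\Rightarrow2$.** Let $(\mathbb A,\mathbb B,\mathbb C)$ be the closed-loop linearization at $\sigma$. It is a stable interconnection of $(A,B,C_m)$ with a linear controller, so stabilizability and detectability hold.

Compare the constant reference $\sigma$ with $\sigma\pm\varepsilon\varphi(t)e_j$, where $\varphi\ge0$ is bounded and the sign keeps the reference in $U$. Letting $\varepsilon\downarrow0$ shows that $\mathbb Ce^{\mathbb At}\mathbb B\ge0$. Differentiating the equilibrium equations shows that the integral of this impulse response is $\partial\bar y(\sigma)>0$. Hence $\mathbb C(sI-\mathbb A)^{-1}\mathbb B>0$ for all $s\ge0$. The plant component $\xi$ of $(sI-\mathbb A)^{-1}\mathbb Be_1$ satisfies (4) for some $u$.

**Necessity of (10).** In the system (6) of Definition 4.3, let $\delta x$ be the derivative of the embedded equilibrium with respect to $\sigma_j$. Then $\partial f\,\delta x+Be_j=0$, so

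$$
\delta x=\int_0^\infty e^{t\,\partial f}Be_j\,dt\in\mathcal K.
$$

This vector is nonzero, because $C\delta x=\partial\bar y\,e_j>0$. Now (7b) gives $r_j-q^\top\partial\bar y\,e_j\ge\lambda V\delta x>0$.

**Proof of $2\Rightarrow3$.** We omit the argument $\sigma$ when it is clear.

*Step 1: reduction to relative degree zero.* For $0\le k<d_i$, define

$$
\chi_{i,k}=(L_f+1)^kh_i(x),\qquad \nu_i=(L_f+1)^{d_i}h_i(x)+L_gL_f^{d_i-1}h_i(x)\,u.
$$

By (H2), every trajectory near $\bar x(U)$ satisfies

$$
\dot\chi_{i,k}=-\chi_{i,k}+\chi_{i,k+1},\qquad \chi_{i,d_i}:=\nu_i,\qquad y_i=\chi_{i,0}. \tag{18}
$$

In particular, $\nu=\bar y(\sigma)$ at the equilibria. Write the linearization of $\nu$ there as $\delta\nu=\tilde C\delta x+D\delta u$. The matrix $D$ has full row rank. If $s\xi=A\xi+Bu$, the linearization of (18) along $e^{st}(\xi,u)$ gives

$$
(\tilde C\xi+Du)_i=(s+1)^{d_i}C_i\xi. \tag{19}
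$$

*Step 2: stabilization.* The stabilizing solutions of the Riccati equations with identity weights depend smoothly on the data. They give smooth $F(\sigma)$ and $R(\sigma)$ for which

$$
A_c=\begin{bmatrix}A+BF&BF\\0&A-RC_m\end{bmatrix}
$$

is Hurwitz. Let $A_c^\top P+PA_c=-I$, and put $T=P^{1/2}$ and $\tilde A=TA_cT^{-1}$. Then $\tilde A+\tilde A^\top=-P^{-1}$.

Fix $\mu\ge1$ so large that $I+\tilde A/\mu$ is a strict Euclidean contraction, uniformly on $U$. For a polyhedral norm close enough to the Euclidean norm, there is $\rho\in(0,1)$ with

$$
\|I+\tilde A(\sigma)/\mu\|\le\rho\qquad(\sigma\in U). \tag{20}
$$

Put $M=I+(A+BF)/\mu$. Since $M^k$ is a diagonal block of $(I+A_c/\mu)^k$, we have $|M^k|\le b\rho^k$ on $U$.

*Step 3: a scheduled multiplier.* For matrices $\phi_k$ with $l$ columns, consider

$$
X_0=0,\qquad X_{k+1}=MX_k+B\phi_k/\mu,\qquad Y_k=(\tilde C+DF)X_k+D\phi_k. \tag{21}
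$$

For fixed $\sigma$, the generating function of the impulse response of (21) equals $D$ at $\zeta=0$. For $\zeta\in(0,1]$ it equals

$$
D+(\tilde C+DF)(sI-A-BF)^{-1}B,\qquad s=\mu(1/\zeta-1).
$$

Let $\mathcal C$ consist of the $p$ rows of this impulse response. An admissible vector exists at $\zeta=0$ because $D$ is onto. At $\zeta>0$, the vector $u-F\xi$ from (4) is admissible, by (19). At $\zeta=1$, each column of $\phi_*=\partial\bar u-F\partial\bar x$ is admissible, by (H1) and the identity $A\partial\bar x+B\partial\bar u=0$.

At any $\sigma_0\in U$, apply Lemma 3.2 column by column. It gives a sequence $\phi_k$, eventually equal to $\phi_*(\sigma_0)$, for which the entries of all $Y_k$ have a common positive lower bound. For nearby $\sigma$, use $\phi_k+\phi_*(\sigma)-\phi_*(\sigma_0)$. The impulse response is continuous in $\sigma$ in the $\ell_1$ norm, so a positive lower bound persists.

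For fixed $\sigma$, the $Y_k$ are linear in $(\phi_k)$. A finite smooth partition of unity therefore gives smooth functions $\phi_k(\sigma)$, equal to $\phi_*(\sigma)$ beyond a common index, and $\beta>0$ with $Y_k(\sigma)\ge\beta$ for all $k$ and all $\sigma\in U$. The fixed point of (21) with input $\phi_*$ is $\partial\bar x$. Thus, uniformly on $U$,

$$
X_k\to\partial\bar x,\qquad Y_k\to\partial\bar y,\qquad Y_k\ge\beta,\qquad \partial\bar y\ge\beta. \tag{22}
$$

*Step 4: choice of constants.* By (10) and compactness, there are $q'>q$ and $\theta\in(0,\beta]$ such that $r^\top>q'^\top(\partial\bar y+\theta\mathbf 1\mathbf 1^\top)$ on $U$. Put

$$
Q=\begin{bmatrix}\tilde C+DF&DF\end{bmatrix}T^{-1},\qquad
\Delta_N=T\begin{bmatrix}X_N-\partial\bar x\\0\end{bmatrix}.
$$

Choose $\eta>0$, then $N\ge1$, then $\kappa\in(0,1)$, so that on $U$

$$
|Qz|_\infty\le\frac{\theta}{2\eta}\|z\|,\qquad
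\|\Delta_Nw\|\le\frac{(1-\rho)\eta}{2}|w|_1,\qquad
\kappa^Nr^\top>q'^\top(\partial\bar y+\theta\mathbf 1\mathbf 1^\top) \tag{23}
$$

for all $z$ and $w$. The choice of $N$ is possible by (22). Only $\epsilon$ remains free, and all constants below are independent of it.

*Step 5: coordinates and the invariant tube.* Apply the controller (11), and replace $(x,\hat x)$ by

$$
z=T(\sigma)\begin{bmatrix}x-\bar x(\sigma)-\sum_{k<N}X_k(\sigma)(w_k-\epsilon\sigma)\\ \hat x-x\end{bmatrix}.
$$

This is a smooth change of coordinates. The reference enters only $\dot w_0$, and $X_0=0$. Hence $\dot z=Z(w,\sigma,z,\epsilon)$ and $\nu=\nu(w,\sigma,z,\epsilon)$ are smooth functions that do not involve $v$.

At $(w,z,\epsilon)=0$ we have $Z=0$ and $\nu=\bar y(\sigma)$, for every $\sigma$. Set $\epsilon=0$ and expand to first order in $(w,z)$. By (21), the coefficient of $w_k$ in $\dot x$ is

$$
(A+BF)X_k+B\phi_k=\mu(X_{k+1}-X_k).
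$$

Its coefficient in $\frac d{dt}\big(\bar x+\sum_jX_jw_j\big)$ is $\mu(X_{k+1}-X_k)$ for $k<N-1$, and $\mu(\partial\bar x-X_{N-1})$ for $k=N-1$. Products of $\dot\sigma$ with $w$ or $z$ have second order. Therefore, at $\epsilon=0$,

$$
Z=\tilde Az+\mu\Delta_Nw_{N-1}+\cdots,\qquad
\nu=\bar y(\sigma)+\sum_{k<N}Y_kw_k+Qz+\cdots, \tag{24}
$$

where the dots are smooth terms of order two in $(w,z)$.

Define the compact convex set

$$
\mathcal N=\{w_k\in\epsilon U\ \text{for all }k,\quad \sigma\in U,\quad \|z\|\le\sqrt\epsilon\}.
$$

The constraints on $w$ and $\sigma$ are preserved, because each of $w_0/\epsilon,\dots,w_{N-1}/\epsilon,\sigma$ is a unit-gain first-order lag of a $U$-valued signal. Under these constraints, Taylor's formula gives $Z=\tilde Az+O(\epsilon)$ for $\|z\|\le2\sqrt\epsilon$. By (20), the upper Dini derivative satisfies

$$
D^+\|z\|\le-\mu(1-\rho)\|z\|+O(\epsilon).
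$$

For small $\epsilon$, this is negative when $\sqrt\epsilon\le\|z\|\le2\sqrt\epsilon$. Thus $\mathcal N$ is forward invariant, and (18) is valid on it. The equilibrium for $v=\sigma$ is $w_k=\epsilon\sigma$, $z=0$. It lies in $\mathcal N$, and in its interior if $\sigma\in\operatorname{int}U$.

Adjoin (18), treating $\chi$ as an independent, unrestricted state. This gives a system of the form (6) on $\mathcal N\times\mathbb R^{d_1+\dots+d_p}$. The closed loop embeds into it as the graph $\chi=\chi(x)$.

*Step 6: the cone.* Put $\mathfrak m=\mathbf 1^\top(\delta\sigma+\sum_k\delta w_k)$ and

$$
\mathcal K=\{\delta w\ge0,\quad\delta\sigma\ge0,\quad\|\delta z\|\le\eta\mathfrak m,\quad\delta\chi\ge0\}.
$$

This cone is proper and polyhedral. It contains the input directions, and $\delta y\ge0$ on it.

On $\mathcal N$, the derivatives of $Z$ and $\nu$ differ by $O(\sqrt\epsilon)$ from their values at $(w,z,\epsilon)=0$, which are read from (24). For small $\epsilon$, (23) gives, on $\mathcal K$,

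$$
\Big|\delta\nu-\partial\bar y\,\delta\sigma-\sum_kY_k\delta w_k\Big|_\infty\le\theta\mathfrak m. \tag{25}
$$

By (22), every entry of $\delta\nu$ is at least $(\beta-\theta)\mathfrak m\ge0$.

Let a superscript $+$ denote the image under the Euler map in (7a). Then

$$
\delta w_0^+=0,\qquad \delta w_k^+=\delta w_{k-1},\qquad \delta\sigma^+=(1-\epsilon)\delta\sigma+\delta w_{N-1}.
$$

These vectors are nonnegative, and $\mathfrak m^+\ge(1-\epsilon)\mathfrak m$. Also $\delta\chi^+\ge0$, since $\mu\ge1$ and $\delta\nu\ge0$. Finally, (20) and (23) give, for small $\epsilon$,

$$
\|\delta z^+\|\le\Big(\frac{1+\rho}{2}\,\eta+O(\sqrt\epsilon)\Big)\mathfrak m\le\eta\mathfrak m^+.
$$

This proves (7a).

*Step 7: the storage.* Choose numbers $q_i<q_{i,0}<\dots<q_{i,d_i-1}=q_i'$, and define the linear function

$$
V=\frac{r^\top}{\mu\epsilon}\Big(\sum_{k<N}\kappa^k\delta w_k+\kappa^N\delta\sigma\Big)+\sum_i\sum_{k<d_i}q_{i,k}\delta\chi_{i,k}.
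$$

It is positive on $\mathcal K\setminus\{0\}$. With $q_{i,-1}=q_i$, differentiation gives

$$
\begin{aligned}
\dot V-r^\top\delta v+q^\top\delta y={}&q'^\top\delta\nu-\kappa^Nr^\top\delta\sigma-\frac{1-\kappa}{\epsilon}\sum_{k<N}\kappa^kr^\top\delta w_k\\
&-\sum_i\sum_{k<d_i}(q_{i,k}-q_{i,k-1})\delta\chi_{i,k}.
\end{aligned}
$$

Bound $\delta\nu$ by (25). The resulting coefficient of $\delta\sigma$ is uniformly negative by (23). The coefficients of the $\delta w_k$ are uniformly negative for small $\epsilon$, and those of $\delta\chi$ are negative. So (7b) holds for a small $\lambda>0$.

By Lemma 4.2, the Jacobian of the extended system is Hurwitz. It is block triangular, with the closed-loop Jacobian as a diagonal block. Hence (11) is regulating and achieves $(r,q)$. ∎

### D. Proof of Theorem 5.1

The implication $3\Rightarrow1$ is Lemma 4.2. Let $\beta>0$ be the least sum of the entries of a leading row. By convexity, (A1) holds with any $\mu\ge\mu_0$ in place of $\mu_0$. Consequently $\|e^{tA}\|\le e^{-\alpha t}$ for $A\in\mathcal A$.

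**Proof of $1\Rightarrow2$ for a tight relaxation.** The variational cascade has matrices

$$
\mathbb A=\begin{bmatrix}A&BJ\\0&\Gamma\end{bmatrix},\qquad \mathbb B=\begin{bmatrix}B\\E\end{bmatrix},\qquad \mathbb C=\begin{bmatrix}C&0\end{bmatrix}.
$$

We use the following theorem from [19]. For a proper cone, $e^{t\mathbb A}\mathcal K\subset\mathcal K$ for all $t\ge0$ if and only if $\pi^\top\mathbb A\xi\ge0$ whenever $\xi\in\mathcal K$, $\pi^\top\mathcal K\ge0$ and $\pi^\top\xi=0$.

Monotonicity makes the variational flow preserve $\mathcal K$. Differentiation at $t=0$ gives the above inequality for $A=\partial f(x)$. It also shows that the columns of $\mathbb B$ lie in $\mathcal K$, and monotonicity of the output gives $\mathbb C\mathcal K\ge0$. The inequality is closed and convex in $A$, so by tightness it holds on $\mathcal A$. Thus the kernel $H_A(\tau)$, from $\delta v(\tau)$ to $\delta y(0)$, is nonnegative for every signal $A(\cdot)$.

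By (A2) and induction,

$$
\mathbb C_i\mathbb A_1\cdots\mathbb A_k=\begin{bmatrix}C_iA_1\cdots A_k&0\end{bmatrix}\qquad(k<d_i). \tag{26}
$$

The Peano–Baker series then gives, uniformly in the signal and for $|\tau|\le1$,

$$
(H_A(\tau)\mathbf 1)_i\ge\frac{\beta|\tau|^{d_i-1}}{(d_i-1)!}-b|\tau|^{d_i}.
$$

For each $s\ge0$, the entries of $\int_{-\infty}^0H_A(\tau)\mathbf 1e^{s\tau}d\tau$ therefore have a positive lower bound independent of the signal. This integral equals $G_A(s)u$ with $u=(I+J(sI-\Gamma)^{-1}E)\mathbf 1$. Rescaling $u$ proves (E).

**Proof of $2\Rightarrow3$ and of the feedback statement.**

*Step 1: discretization.* For $\mu\ge\mu_0$ and $A_1,A_2,\ldots\in\mathcal A$, put $M_j=I+A_j/\mu$ and

$$
G^\mu(s)=\frac1\mu\sum_{k\ge0}\zeta^kCM_1\cdots M_kB,\qquad \zeta=\frac{\mu}{\mu+s}.
$$

We claim that, for one sufficiently large $\mu$ and every $s\ge0$, some $u$ makes $G^\mu(s)u$ positive uniformly over all sequences.

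First take $s>\bar a:=\max_{A\in\mathcal A}\|A\|$. The expansion of $M_1\cdots M_k$ contains $\binom kj$ products of $j$ matrices from $\mathcal A$, each with weight $\mu^{-j}$. Moreover,

$$
\sum_k\binom kj\zeta^k\mu^{-j}=\frac{s^{-j}}{1-\zeta}.
$$

Hence (A2) gives

$$
\mu(1-\zeta)\,(G^\mu(s)\mathbf 1)_i\ge\beta s^{1-d_i}-b\sum_{j\ge d_i}(\bar a/s)^j.
$$

The right side is positive for all $s\ge s_0$, where $s_0$ does not depend on $\mu$ or on the sequence.

Now take $s\in[0,s_0]$, and let $A(\tau)=A_k$ on $(-k/\mu,-(k-1)/\mu]$. The matrices $\zeta M_j$ and $e^{(A_j-sI)/\mu}$ have norm at most $e^{-\alpha/\mu}$ and differ by $O(\mu^{-2})$. Telescoping gives, for $\tau\in(-(k+1)/\mu,-k/\mu]$,

$$
\|e^{s\tau}\Phi(0,\tau)-\zeta^kM_1\cdots M_k\|\le b\,(\mu^{-1}+k\mu^{-2})\,e^{-\alpha k/\mu}.
$$

Integrating and summing yields $G^\mu(s)-G_A(s)=O(1/\mu)$, uniformly in $s\le s_0$ and in the sequence. The functions $G_A$ are uniformly Lipschitz in $s$. By (E) and compactness, there is a finite set of vectors that contains, for each $s\le s_0$, a $u$ with $G_A(s)u\ge\mathbf 1/2$ for all signals. For large $\mu$, the same $u$ gives $G^\mu(s)u\ge\mathbf 1/4$. This proves the claim. Fix such a $\mu$, and put $\rho=1-\alpha/\mu$.

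*Step 2: one input for all switching sequences.* Let $\mathcal C$ consist of the sequences

$$
c_k=C_iM_1\cdots M_{k+d_i-1}B,
$$

over all outputs $i$ and all choices of the $M_j$. They satisfy $|c_k|\le b\rho^k$. We have $\hat c(0)\mathbf 1\ge\beta\mu^{1-d_i}$, and for $\zeta>0$, $\hat c(\zeta)$ is the $i$th row of $\mu\zeta^{1-d_i}G^\mu(s)$. So Lemma 3.2 gives an eventually constant sequence $\phi_k$.

Let $\mathcal R_0$ be the set of columns of $B$, and define the finite sets

$$
\mathcal R_{k+1}=\{(I+A/\mu)\xi+B\phi_k:\ \xi\in\mathcal R_k,\ A\in\mathcal A\}.
$$

Take $\xi\in\mathcal R_k$. By (A2), $C_i\xi=0$ if $k<d_i-1$, and $C_i\xi\ge0$ if $k=d_i-1$. If $k\ge d_i$, then $C_i\xi$ is a uniformly bounded free response plus

$$
\sum_{j=0}^{k-d_i}c_j\phi_{k-d_i-j}\qquad\text{for some }c\in\mathcal C.
$$

After multiplying $\phi$ by a large constant, (5) gives $C_i\xi\ge1$ for all $k\ge d_i$. Choose $N\ge\max_id_i$ with $\phi_k=\phi_N$ for $k\ge N$.

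*Step 3: the cone.* Let $\mathcal Y$ be the closed convex hull of $\bigcup_{k\ge N}\mathcal R_k$. It is compact, satisfies $C\mathcal Y\ge\mathbf 1$, and is invariant under the $\rho$-contractions

$$
S_A(\xi)=(I+A/\mu)\xi+B\phi_N,\qquad A\in\mathcal A.
$$

Let $\mathcal Y_\delta$ denote its closed $\delta$-neighborhood, and fix $\delta>0$ with $C\mathcal Y_\delta\ge0$. The compact convex set $\mathcal Y_{\rho\delta}$ lies in the interior of $\mathcal Y_\delta$. So there is a polytope $\mathcal Z\subset\mathcal Y_\delta$ whose interior contains $\mathcal Y_{\rho\delta}$. For a small $\epsilon\in(0,1)$,

$$
S_A(\mathcal Z)\subset\mathcal Y_{\rho\delta}\subset(1-\epsilon)\mathcal Z. \tag{27}
$$

Use the filter with scalar states $w_0,\dots,w_N$ and input $v_1$ given by

$$
\begin{aligned}
&\dot w_0=-\mu w_0+\mathbf 1^\top v_1,\qquad \dot w_k=\mu(w_{k-1}-w_k)\quad(0<k<N),\\
&\dot w_N=\mu(w_{N-1}-\epsilon w_N),\qquad u=v_1+\mu\sum_{k=0}^N\phi_kw_k.
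\end{aligned}
$$

Write $\mathbf x=(x,w)$, and let $(\mathbb A,\mathbb B,\mathbb C)$ be the variational matrices of this cascade. Let $\mathcal K_1$ be generated by the vectors $(\xi,e_k)$ with $\xi\in\mathcal R_k$ and $0\le k<N$, together with the vectors $(\xi,e_N)$ with $\xi\in\mathcal Z$.

The functional $V_1\mathbf x=\sum_k(1-\epsilon)^kw_k$ is positive on the generators, so $\mathcal K_1$ is pointed. The generators span the space, because $\mathcal Z$ has interior points and every $e_k$ occurs. Thus $\mathcal K_1$ is proper and polyhedral.

For $A\in\mathcal A$, the matrix $I+\mathbb A/\mu$ acts on the generators by

$$
(\xi,e_k)\mapsto\big((I+A/\mu)\xi+B\phi_k,\ e_{k+1}\big)\quad(k<N),\qquad
(\xi,e_N)\mapsto\big(S_A(\xi),\ (1-\epsilon)e_N\big).
$$

By (27) and $\mathcal R_N\subset\mathcal Z$, it preserves $\mathcal K_1$. By convexity, the same holds for every Jacobian. The columns $(Be_j,e_0)$ of $\mathbb B$ are generators, and $\mathbb C\mathcal K_1\ge0$. Finally,

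$$
V_1\mathbb A=-\mu\epsilon V_1,\qquad V_1\mathbb B=\mathbf 1^\top. \tag{28}
$$

*Step 4: the supply rate.* Place in front the filter

$$
\dot{\tilde w}=-\gamma\tilde w+v_2,\qquad v_1=v_2-(\gamma-\mu)\tilde w,\qquad \gamma\ge\mu.
$$

In the coordinates $\tilde{\mathbf x}=\mathbf x-\mathbb B\tilde w$ and $\tilde w$,

$$
\delta\dot{\tilde{\mathbf x}}=\mathbb A\,\delta\tilde{\mathbf x}+(\mathbb A+\mu I)\mathbb B\,\delta\tilde w,\qquad
\delta y=\mathbb C(\delta\tilde{\mathbf x}+\mathbb B\,\delta\tilde w).
$$

Put $\mathcal K=\mathcal K_1\times\mathbb R^m_+$ and $V_2=V_1\tilde{\mathbf x}+\mathbf 1^\top\tilde w$. Neither depends on $\gamma$. Choose $\kappa\ge0$, proportional to $\bar\psi$, such that $|\partial\psi\,\delta x|_\infty\le\kappa\,\delta V_2$ on $\mathcal K$. Consider the input

$$
v_2=v+\psi(x)+\kappa\mathbf 1V_2. \tag{29}
$$

For $\psi=0$ and $\kappa=0$, this is the plain cascade of statement 3.

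On $\mathcal K$, every entry of $\delta v_2-\delta v$ lies between $0$ and $2\kappa\,\delta V_2$. The columns of $(\mathbb A+\mu I)\mathbb B$ lie in $\mathcal K_1$. Hence (7a) holds with $\gamma$ in place of $\mu$.

Take $V=\theta V_1\delta\tilde{\mathbf x}+r^\top\delta\tilde w$. By (28), on $\mathcal K$,

$$
\dot V-r^\top\delta v+q^\top\delta y\le-\theta\mu\epsilon\,V_1\delta\tilde{\mathbf x}+(\theta\mu\mathbf 1-\gamma r)^\top\delta\tilde w+b\,\delta V_2,
$$

where $b$ does not depend on $\theta$, $\gamma$ or the particular $\psi$. Choose $\theta$ with $\theta\mu\epsilon>b$, and then $\gamma$ with $\gamma r>(\theta\mu+b)\mathbf 1$. This gives (7b) and proves statement 3.

*Step 5: realization by feedback.* The two filters together form a filter (13), with state $\omega=(w,\tilde w)$ and input $v_2$. Define

$$
\omega=x_c+ELx,\qquad \dot x_c=\Gamma\omega-E\big(Lf(x)+J\omega\big),\qquad u=J\omega+\kappa\mathbf 1V_2+v.
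$$

This is a feedback (14) of the stated form. With $v_2$ as in (29), the closed loop satisfies

$$
\dot x=f(x)+B(J\omega+v_2),\qquad \dot\omega=\dot x_c+EL\dot x=\Gamma\omega+Ev_2.
$$

Up to a linear change of coordinates, this is the system of Step 4. ∎

### E. Proofs of Corollaries 5.4–5.6

**Corollary 5.4.** The implication $3\Rightarrow1$ is trivial. For $2\Rightarrow3$, apply Theorem 5.1 to the preliminary closed loop and compose the two feedbacks.

For $1\Rightarrow2$, note that the closed-loop Jacobians have the form

$$
\begin{bmatrix}A+BF_1&BF_2\\F_3&F_4\end{bmatrix},
$$

with $A\in\operatorname{conv}\mathcal A$ and $(F_1,\dots,F_4)$ in a bounded box. Since the cone is polyhedral, the matrices of this form that satisfy (7) make up a polytope. Its vertices are a relaxation of the closed loop. They satisfy (A1) by Lemma 4.2. They satisfy (A2), because (26) holds for matrices of this form. By (7a), their switched kernels are nonnegative. The argument following (26) then gives (E), with $u$ a multiple of $\mathbf 1$. ∎

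**Corollary 5.5.** The implication $3\Rightarrow1$ is trivial.

For $1\Rightarrow2$, freeze the closed-loop variational system $(\mathbb A,\mathbb B,\mathbb C)$ at any point. By Lemma 4.2, $\mathbb A$ is Hurwitz. The $\xi$-equation has the form $\delta\dot\xi=A\delta\xi+B(\cdots)$. So every uncontrollable eigenvalue of $(A,B)$ is an eigenvalue of $\mathbb A$, and $(A,B)$ is stabilizable. If $C_iA^{d_i-1}B$ is the first nonzero row, then (7a) gives

$$
\mu^{1-d_i}C_iA^{d_i-1}B=\mathbb C_i(I+\mathbb A/\mu)^{d_i-1}\mathbb B\ge0.
$$

The impulse response $\mathbb Ce^{\mathbb At}\mathbb B$ is nonnegative, and none of its rows vanishes identically. Therefore the $\xi$-component of $(sI-\mathbb A)^{-1}\mathbb B\mathbf 1$ satisfies (4), for every $s\ge0$.

For $2\Rightarrow3$, choose $F$ with $A+BF$ Hurwitz. Take $f=(a,(A+BF)\xi)$, and regard $\psi-F\xi$ as the term entering through $B$. Enclose the Jacobians of $a$ in a polytope on which the strict bound for the block $\partial_za$ still holds. This gives a block triangular relaxation of $f$. It satisfies (A1) in a norm $\|z\|+b\|\xi\|'$, where $\|\cdot\|'$ is a quadratic Lyapunov norm for $A+BF$ and $b$ is large.

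The feedback $F$ does not change the first nonzero rows, so (A2) holds. For every signal, (15) equals $C(sI-A-BF)^{-1}B$, so (4) gives (E). Take $L=[\,0\ \ (B^\top B)^{-1}B^\top]$. Then $Lf$ is linear, and so is the feedback of Theorem 5.1. ∎

**Corollary 5.6.** In the first case, take $r_i=\mathbf 1$ and $q_j$ large enough for (17). In the second case, take the given supply rates and pass to the embedded systems. In both cases, local controllers provide certificates $(\mathcal K_i,V_i)$ with a common $\mu$.

We conclude as in [1, Theorem 4.9]. The coupling adds the terms $B_i\,\partial_{y_j}W_i\,\delta y_j\in\mathcal K_i$ to the variational dynamics, so the product cone satisfies (7a). Summing (7b) over the nodes and using (17) gives

$$
\frac d{dt}\sum_iV_i\delta x_i\le-\big(\min_i\lambda_i\big)\sum_iV_i\delta x_i
$$

on that cone. Lemma 4.2 now applies to the network. In the second case the embeddings are bi-Lipschitz on the compact tubes, so the stability estimate transfers to the original coordinates. ∎
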